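# SOLVABLE HORIZONS OF DISCRETE-TIME LINEAR QUADRATIC STOCHASTIC GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the possible sets of horizons at which a two-player, time-invariant, discrete-time linear quadratic game, with i.i.d. noise and a given initial state, has an open-loop Nash equilibrium, not necessarily unique. With unrestricted dimensions, these are exactly the eventually periodic sets if the noise is additive, and exactly the return sets of piecewise rational maps if it may be multiplicative. One-dimensional multiplicative noise already gives every return set up to a linear change of time scale. For rational data it makes existence at all large horizons $\Sigma^0_2$-complete. Two examples are constructed. The first has an equilibrium if and only if the horizon is a perfect square. The second is a fixed system, with two-dimensional state and vector noise, for which existence at every horizon is undecidable as one terminal weight varies.

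*2020 Mathematics Subject Classification.* Primary: 91A15, 93C55; Secondary: 49N10, 03D35.

*Key words and phrases.* Stochastic game, maximum principle, multiplicative noise, Skolem–Mahler–Lech theorem, undecidability.

## 1. Introduction

The maximum principle (MP) reduces a linear quadratic (LQ) game to a linear forward-backward system. In a nonzero-sum game this system need not be solvable, even when each cost is strictly convex in its owner's control, and its solvability depends on the horizon. For deterministic games, see [3], [7] and [16].

Wu and Zhang [19] established the MP for discrete-time stochastic games. Their second example is an LQ game with dynamics

$$X_{k+1}=AX_k+B_1u_{1,k}+B_2u_{2,k}+C+(DX_k+E_1u_{1,k}+E_2u_{2,k}+F)W_k .$$

They obtain the equilibrium point when $D=E_1=E_2=0$ and certain recursively defined matrices are invertible. The same three coefficients are set to zero in the example of [8]. For multiplicative noise, Riccati-type results can be found in [9], [18] and [20]. In particular, [9] characterizes unique solvability of a linear forward-backward system by the invertibility of one matrix at each time.

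Two difficulties arise in describing the horizons at which an equilibrium exists. First, an equilibrium may exist after the Riccati recursion has become singular, so subspaces must be propagated in place of matrices. Second, with multiplicative noise the subspace at the next time constrains both the conditional mean and the coefficients of the noise. Each step therefore uses the previous subspace more than once.

We show that this repeated use permits arbitrary arithmetic, including exact tests for zero. For time-invariant games with i.i.d. noise, we classify the sets of solvable horizons in the additive case (Theorem 2.5) and in the general case (Theorem 2.6). The restriction $D=E_1=E_2=0$ turns out to be a sharp boundary. Under it, solvability is eventually periodic, with no invertibility assumption. If any one of the three matrices is released, solvability can be aperiodic, and solvability at all large horizons cannot be decided even with an oracle for the halting problem (Theorems 3.1 and 3.2). If vector noise is allowed, undecidability begins at state dimension exactly two (Lemma 3.3 and Proposition 2).

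Section 2 proves the classification. Section 3 treats one-dimensional noise and two-dimensional state. Section 4 gives the two examples, and Section 5 compares the results with earlier work.

## 2. Solvable horizons for one kind of discrete-time stochastic game

### 2.1. Preliminaries and formulation of the problem

Let $W_k=(W_k^1,\dots,W_k^d)^\top$, $k\ge0$, be i.i.d. with mean zero, identity covariance and finite moments of all orders. Put $\mathcal F_k=\sigma\{W_0,\dots,W_{k-1}\}$ and $W_k^0=1$. Then

$$\mathbb E[W_k^iW_k^j\mid\mathcal F_k]=\delta_{ij},\qquad 0\le i,j\le d. \tag{1}$$

For a horizon $N\ge1$, an admissible control of player $i$ is a sequence $u_{i,k}\in L^\beta(\Omega,\mathcal F_k,\mathbb R^m)$, $0\le k<N$. The exponent $\beta\in[2,\infty)$ is arbitrary and may depend on $N$. The state and the costs are

$$X_{k+1}=\sum_{j=0}^d\big(A^jX_k+B_1^ju_{1,k}+B_2^ju_{2,k}+C^j\big)W_k^j,\qquad X_0=x_0\in\mathbb R^n, \tag{2}$$

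$$J_i=\frac12\,\mathbb E\Big[\sum_{k=0}^{N-1}\big(\langle G_iX_k,X_k\rangle+\langle L_iu_{i,k},u_{i,k}\rangle\big)+\langle R_iX_N,X_N\rangle\Big]. \tag{3}$$

Here $j$ is an index, the coefficients are deterministic and constant, $G_i,R_i\ge0$ and $L_i>0$. An *equilibrium point* is an admissible pair in which each $u_i$ minimizes $J_i$ with the other control process fixed.

For $d=1$ we write $(D,E_1,E_2)=(A^1,B_1^1,B_2^1)$. This is the time-invariant case of Problem (LQNZG) in [19]. We omit the charge on the opponent's control allowed there, since it does not affect best responses.

A *game* consists of the coefficients and $x_0$. It is *rational* if all these data are rational. Its noise is *additive* if $A^j,B_1^j,B_2^j$ vanish for $j\ge1$. Its set of *solvable horizons* is

$$\mathcal H=\{N\ge1:\text{ an equilibrium point exists at horizon }N\}.$$

Put $a^\dagger=1/a$ for $a\ne0$, and $0^\dagger=0$, as in [4]. A function on $\mathbb R^s$ is *piecewise rational* if it is built from constants and coordinates by finitely many sums, products and applications of $\dagger$. A map is piecewise rational if its components are. Since $1-aa^\dagger$ is the indicator of $\{a=0\}$, this class allows definitions by finitely many cases based on equalities.

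A *return set* is a set

$$\{N\ge1:\ h(f^N(c))=0\},$$

where $c\in\mathbb R^s$, the maps $f:\mathbb R^s\to\mathbb R^s$ and $h:\mathbb R^s\to\mathbb R$ are piecewise rational, and $f^N$ is the $N$th iterate. It is *over* $\mathbb Q$ if $c$ and all constants are rational.

### 2.2. The adjoint equation

For an admissible pair, define

$$\Lambda_{i,N}=R_iX_N,\qquad \Lambda^j_{i,k}=\mathbb E[\Lambda_{i,k+1}W_k^j\mid\mathcal F_k],\qquad \Lambda_{i,k}=G_iX_k+\sum_{j=0}^d(A^j)^\top\Lambda_{i,k}^j. \tag{4}$$

The next lemma is the LQ case of [19, Theorems 3.1 and 3.2]. We recall the proof to cover every $\beta\ge2$; see also [1] for square integrability.

**Lemma 2.1.** *An admissible pair is an equilibrium point if and only if*

$$L_iu_{i,k}+\sum_{j=0}^d(B_i^j)^\top\Lambda^j_{i,k}=0,\qquad i=1,2,\quad 0\le k<N. \tag{5}$$

*Proof.* Independence gives $X_k\in L^\beta$. By (1) and the conditional Cauchy–Schwarz inequality, all variables in (4) lie in $L^2$. Let $\delta X$ be the change of state caused by adding $\nu$ to $u_i$. Then

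$$\mathbb E\langle\Lambda_{i,k+1},\delta X_{k+1}\rangle=\mathbb E\langle\Lambda_{i,k}-G_iX_k,\delta X_k\rangle+\mathbb E\Big\langle\sum_j(B_i^j)^\top\Lambda_{i,k}^j,\nu_k\Big\rangle .$$

Summing over $k$ identifies the left side of (5) as the gradient of $J_i$ in $u_i$. Convexity completes the proof. □

Define $V_0=\{(x,R_1x,R_2x):x\in\mathbb R^n\}$. Let $V_{N+1}$ consist of those $(x,\lambda_1,\lambda_2)$ for which there are $u_1,u_2\in\mathbb R^m$ and $w^j=(x^j,\lambda_1^j,\lambda_2^j)$ with

$$w^0\in V_N,\qquad w^1,\dots,w^d\in V_N-V_N,$$

such that

$$\begin{aligned}
x^j&=A^jx+B_1^ju_1+B_2^ju_2+C^j, &&0\le j\le d,\\
0&=L_iu_i+\textstyle\sum_j(B_i^j)^\top\lambda_i^j,&&i=1,2,\\
\lambda_i&=G_ix+\textstyle\sum_j(A^j)^\top\lambda_i^j,&&i=1,2.
\end{aligned}\tag{6}$$

Each $V_N$ is an affine subspace or is empty. It is a linear subspace when all $C^j$ vanish. Write $\pi(x,\lambda_1,\lambda_2)=x$.

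**Lemma 2.2.** *We have $N\in\mathcal H$ if and only if $x_0\in\pi V_N$.*

*Proof.* Given an equilibrium point, put $Y_k=(X_k,\Lambda_{1,k},\Lambda_{2,k})$. Then $Y_N\in V_0$. If $Y_{k+1}\in V_l$ a.s., the vectors $w^j=\mathbb E[Y_{k+1}W_k^j\mid\mathcal F_k]$ lie in $V_l$ for $j=0$ and in $V_l-V_l$ for $j\ge1$. Equations (1), (2), (4) and (5) give (6), so $Y_k\in V_{l+1}$ a.s. Hence $Y_0\in V_N$.

Conversely, take $Y_0\in V_N$ with $\pi Y_0=x_0$. On each $V_{l+1}$, $l<N$, choose the witnesses $(u_1,u_2,w^0,\dots,w^d)$ in (6) as an affine function of the point. Evaluate them at $Y_k\in V_{N-k}$ and set $Y_{k+1}=\sum_jw^jW_k^j\in V_{N-k-1}$. The resulting controls are adapted polynomials in the noise, so they are admissible. By (1), equations (2), (4) and (5) hold. □

**Remark 1.** The set $\mathcal H$ thus depends neither on $\beta$ nor on which noise law from Section 2.1 is used. Stronger integrability assumptions cannot remove any of the examples below.

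### 2.3. Operations on subspaces

An *$r$-fold operation* sends a linear subspace $Z\subset\mathbb R^p$ to

$$\Gamma Z=\{z\in\mathbb R^q:\ T(z,v^0,\dots,v^{r-1})=0\text{ for some }v^0,\dots,v^{r-1}\in Z\}, \tag{7}$$

where $T$ is a fixed linear map. We may always increase $r$. Additional unconstrained existential variables can be eliminated, because a projection of a subspace is a subspace. Consequently, combining finitely many linear equations, existential quantifiers, and conditions of membership in outputs of operations gives another operation.

Represent a number $a$ by the line $[a]=\{(t,at):t\in\mathbb R\}$. Arithmetic with subspaces goes back to von Staudt; see [11] for its use in undecidability. Given subspaces $Z(c)\subset\mathbb R^p$, $c\in\mathbb R^s$, call a function $g$ *readable* if one operation sends $Z(c)$ to $[g(c)]$ for every $c$.

**Lemma 2.3.** *If the coordinates of $c$ are readable, then so is every piecewise rational function of $c$.*

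*Proof.* Constants are given by linear equations. For the other steps, use

$$\begin{aligned}
(t,y)\in[a+b]&\iff\exists w:\ (t,w)\in[a],\ (t,y-w)\in[b],\\
(t,y)\in[ab]&\iff\exists w:\ (t,w)\in[a],\ (w,y)\in[b],\\
(t,y)\in[a^\dagger]&\iff\exists w,w':\ (y,w),\ (w-t,0),\ (w',y)\in[a].
\end{aligned}$$

The right side of the last line says that $a(ay-t)=0$ and $y\in a\mathbb R$. This means $y=t/a$ if $a\ne0$, and $y=0$ if $a=0$. □

We next realize an operation by a game in which one player wants to copy the other. This device comes from imitation games [13].

**Lemma 2.4.** *Let $\Gamma$ be an $r$-fold operation with $q=p$ and $1\le r\le d+1$. Let $Z_0\subset\mathbb R^p$ be a subspace and let $\zeta\in\mathbb R^p$.*

*(i) There is a game with $\mathcal H=\{N\ge1:\zeta\in\Gamma^NZ_0\}$ in which $A^j,B_2^j,C^j$ vanish for $j\ge1$. Its dynamics are deterministic if $r=1$.*

*(ii) There is a game with $\mathcal H=\{N\ge1:\zeta\in\Gamma^{\lceil N/2\rceil}Z_0\}$ in which $B_1^j,B_2^j,C^j$ vanish for $j\ge1$.*

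*Proof.* (i) Write $v=(v^0,\dots,v^{r-1})$. Let $T'(z,v)$ be a linear map that vanishes exactly when $T(z,v)=0$ and all $v^j\in Z_0$. Take $m\ge rp$ so large that, after adding zero rows, both maps take values in $\mathbb R^m$. Let $v_k$ denote the first $rp$ coordinates of $u_{1,k}$.

Use the state $(z,y^1,y^2,y^3)\in\mathbb R^{p+3m}$, starting from $(\zeta,0,0,0)$, with

$$\begin{aligned}
z_{k+1}&=\textstyle\sum_{j<r}v_k^jW_k^j,& y^1_{k+1}&=u_{1,k}-2u_{2,k},\\
y^2_{k+1}&=u_{2,k}-2u_{1,k}+2T(z_k,v_k),\quad& y^3_{k+1}&=u_{2,k}-2u_{1,k}+2T'(z_k,v_k).
\end{aligned}\tag{8}$$

The costs are

$$2J_1=\mathbb E\Big[\sum_{k<N}(|u_{1,k}|^2+|y_k^1|^2)+|y_N^1|^2\Big],\qquad 2J_2=\mathbb E\Big[\sum_{k<N}(|u_{2,k}|^2+|y_k^2|^2)+|y_N^3|^2\Big].$$

The function $|u|^2+|u-2a|^2$ has its unique minimum at $u=a$. Hence the unique best response of player 1 is $u_1=u_2$. Player 2 does not influence $z$, and has the unique best response $u_{2,k}=u_{1,k}-T(z_k,v_k)$, with $T'$ in place of $T$ at $k=N-1$. Both responses are admissible. An equilibrium point therefore exists exactly when some admissible $v$ satisfies, a.s.,

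$$T(z_k,v_k)=0\quad(0\le k<N),\qquad v^j_{N-1}\in Z_0\quad(j<r). \tag{9}$$

Put $Z_l=\Gamma^lZ_0$. If (9) holds, then $z_{N-1}\in Z_1$. Whenever $z_{k+1}\in Z_l$ a.s., we have $v_k^j=\mathbb E[z_{k+1}W_k^j\mid\mathcal F_k]\in Z_l$, and so $z_k\in Z_{l+1}$. Thus $\zeta\in Z_N$.

Conversely, choose on each $Z_{l+1}$ a linear map $z\mapsto v\in(Z_l)^r$ with $T(z,v)=0$. If $\zeta\in Z_N$, using these maps successively gives $z_k\in Z_{N-k}$ and (9).

(ii) Add a state block $w$ with $w_0=0$ and $w_{k+1}=v_k$. Replace the first equation of (8) by $z_{k+1}=\sum_{j<r}w_k^jW_k^j$. Let $T'$ depend also on $w$, and let its vanishing require in addition that all $w^j\in Z_0$.

Now $z_1=0$ and $z_{k+2}=\sum_{j<r}v_k^jW^j_{k+1}$. The equilibrium conditions are (9) and, if $N\ge2$, $v_{N-2}^j\in Z_0$. The conditions at odd times are met by $v_k=0$. To the $\lceil N/2\rceil$ even times the argument of (i) applies, with $v_k^j=\mathbb E[z_{k+2}W^j_{k+1}\mid\mathcal F_{k+1}]$. □

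### 2.4. The classification

We use the Skolem–Mahler–Lech theorem [10]: the zero set of a linear recurrence sequence over a field of characteristic zero is eventually periodic.

**Theorem 2.5.** *A set of positive integers is the set of solvable horizons of some game with additive noise if and only if it is eventually periodic.*

*Proof.* With additive noise, the vectors $w^j$, $j\ge1$, enter (6) only through $x^j=C^j$. Hence the sets $V_N$ either are eventually empty or all agree with those for $C^1=\dots=C^d=0$. In the first case $\mathcal H$ is finite. In the second we may assume that these $C^j$ vanish, and we remove $C^0$ by adding a constant state coordinate. Then

$$V_{N+1}=\{w:(v,w)\in S\text{ for some }v\in V_N\}$$

for a fixed linear subspace $S$.

Call $v_0,\dots,v_l$ a chain of length $l$ if its consecutive pairs lie in $S$. Let $U_l$ be the space of starting points of such chains, and $K_l$ the space of endpoints of those starting at $0$. The $U_l$ decrease and the $K_l$ increase, and each is determined by its predecessor. They are therefore constant for $l\ge3n$, say equal to $U$ and $K$.

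Every point of $U=U_{3n+1}$ has a successor in $U_{3n}=U$. Thus there is a linear map $M:U\to U$ with $(v,Mv)\in S$. Two chains with the same starting point differ by a chain starting at $0$, so

$$V_N=M^N(V_0\cap U)+K,\qquad N\ge3n.$$

The condition $x_0\in\pi V_N$ is now an equality between the ranks of two matrices whose entries are linear recurrence sequences in $N$. Their minors are also such sequences. The condition is a Boolean combination of the vanishing of these minors, so it is eventually periodic.

Conversely, let $H$ be eventually periodic. The indicator of its complement is a linear recurrence sequence, and so equals $\langle a,M^N\zeta\rangle$ for some $a,M,\zeta$. Apply Lemma 2.4(i) to $Z_0=a^\perp$ and the one-fold operation $\Gamma Z=\{z:Mz\in Z\}$. □

**Remark 2.** For rational games this proof reduces the computation of $\mathcal H$ to that of zero sets of rational linear recurrences. An algorithm for the latter is given in the recent preprint [2]. None of our theorems relies on it.

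**Theorem 2.6.** *A set of positive integers is the set of solvable horizons of some game (2)–(3), with $n,m,d$ unrestricted, if and only if it is a return set. Rational games correspond to return sets over $\mathbb Q$, effectively in both directions.*

*Proof.* **Part 1.** Given a game, absorb all $C^j$ into the $A^j$ by adding a constant state coordinate. Then $V_{N+1}=\Gamma V_N$ for a $(d+1)$-fold operation (7).

For a matrix $Y$ with columns $y_1,y_2,\dots$, put

$$b_i=y_i-\sum_{l<i}(|b_l|^2)^\dagger\langle b_l,y_i\rangle b_l,\qquad \Pi(Y)=\sum_l(|b_l|^2)^\dagger b_lb_l^\top .$$

Then $\Pi(Y)$ is the orthogonal projector onto the range of $Y$, and $I-\Pi(Y^\top)$ is the one onto its kernel. Both are piecewise rational in $Y$.

Let $P_N$ be the orthogonal projector onto $V_N$. The space $V_{N+1}$ is the image under $(z,v)\mapsto z$ of the kernel of

$$(z,v)\mapsto\big(T(z,v),(I-P_N)v^0,\dots,(I-P_N)v^d\big).$$

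Hence $P_{N+1}=f(P_N)$ for a fixed piecewise rational $f$. By Lemma 2.2, $\mathcal H$ is the return set given by $c=P_0$ and $h(P)=|x_0-\Pi(\pi P)x_0|^2$.

**Part 2.** Given $f$ and $h$, define

$$Z(c)=\{(t,tc,o):\ t,o\in\mathbb R,\ h(c)o=0\}\subset\mathbb R^{s+2}.$$

Coordinate projections show that each $c_i$ is readable. Moreover, $(t,y,o)\in Z(f(c))$ if and only if

$$(t,y_i)\in[f_i(c)]\quad(1\le i\le s),\qquad (o,0)\in[h(f(c))].$$

By Lemma 2.3, one operation $\Gamma$ satisfies $\Gamma Z(c)=Z(f(c))$ for every $c$. With $\zeta=(0,0,1)$ we obtain

$$\zeta\in\Gamma^NZ(c)\iff h(f^N(c))=0. \tag{10}$$

Lemma 2.4(i), with $d$ large enough, gives the game. Both parts are explicit and preserve rationality. □

## 3. Solvable horizons for two kinds of low-dimensional games

### 3.1. Games with one-dimensional noise

When $d=1$, one step provides only two copies of a subspace. More copies can be accumulated over several steps.

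**Theorem 3.1.** *Let $H$ be a return set, and choose one of the matrices $D,E_1,E_2$. There are an integer $\ell\ge1$ and a game with $d=1$, in which the other two matrices vanish, such that*

$$\mathcal H=\{N\ge1:\lceil N/\ell\rceil\in H\}.$$

*For return sets over $\mathbb Q$, the game is rational and can be computed.*

*Proof.* Take $\Gamma$, $Z(c)$ and $\zeta$ from (10), and regard $\Gamma$ as a $2^\ell$-fold operation on $\mathbb R^p$. Define a two-fold operation $\hat\Gamma$ on $\prod_{i=0}^{\ell-1}(\mathbb R^p)^{2^i}$ as follows. The vector $(z_0,\dots,z_{\ell-1})$ lies in $\hat\Gamma\hat Z$ if there are $v,\bar v\in\hat Z$ with

$$T(z_0,v_{\ell-1},\bar v_{\ell-1})=0,\qquad z_i=(v_{i-1},\bar v_{i-1})\quad(1\le i<\ell).$$

For subspaces $Y_i\subset\mathbb R^p$ and their Cartesian powers, this gives

$$\hat\Gamma\big(Y_0\times Y_1^2\times\dots\times Y_{\ell-1}^{2^{\ell-1}}\big)=\Gamma Y_{\ell-1}\times Y_0^2\times\dots\times Y_{\ell-2}^{2^{\ell-1}}. \tag{11}$$

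Start with every $Y_i=Z(c)$. By induction, after $N$ steps $Y_i$ has become $\Gamma^{\lceil(N-i)/\ell\rceil}Z(c)$. Thus $(\zeta,0,\dots,0)$ lies in the $N$th iterate exactly when $\lceil N/\ell\rceil\in H$.

Lemma 2.4(i) now gives the case of $E_1$, and exchanging the players gives that of $E_2$. Lemma 2.4(ii) gives the case of $D$, with $2\ell$ in place of $\ell$. □

**Theorem 3.2.** *Fix any two of $D,E_1,E_2$ to be zero. Among rational games with $d=1$ satisfying this restriction, the property that an equilibrium point exists for all sufficiently large $N$ is $\Sigma_2^0$-complete. In particular, it is not decidable with an oracle for the halting problem.*

*Proof.* By Lemma 2.2, the statement $N\in\mathcal H$ is decidable by linear algebra. So the property is in $\Sigma_2^0$.

Finiteness of a recursively enumerable set, given by its index, is $\Sigma_2^0$-complete [17]. Counter machines effectively simulate Turing machines [14]. From an index we can therefore construct a counter machine that runs forever and visits a marked instruction once for each new element enumerated.

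The configuration of this machine consists of an instruction number and finitely many counters. One step uses only increments, decrements and equality tests, so it is a piecewise rational map over $\mathbb Q$. Let $h$ be the indicator of the marked instruction. The resulting return set is cofinite exactly when the enumerated set is finite. Theorem 3.1 preserves cofiniteness in both directions. □

### 3.2. Games with two-dimensional state

We now allow any $d$. The usual positivity argument settles the scalar case.

**Lemma 3.3.** *If $n=1$, every horizon is solvable.*

*Proof.* Suppose that $V_N=\{(x,\alpha_1x+\gamma_1,\alpha_2x+\gamma_2):x\in\mathbb R\}$ with $\alpha_i\ge0$, as holds for $N=0$. Stack the $x^j,A^j,B_i^j$ into $\mathbf x,\mathbf A,\mathbf B_i$. Eliminating the controls from (6) gives

$$\Phi\mathbf x=\mathbf Ax+\text{const},\qquad\Phi=I+\sum_{i=1}^2\alpha_i\mathbf B_iL_i^{-1}\mathbf B_i^\top>0.$$

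So $V_{N+1}$ has the same form, with slopes $G_i+\alpha_i\mathbf A^\top\Phi^{-1}\mathbf A\ge0$. Apply Lemma 2.2. □

For $n=2$, the matrix relating an adjoint variable to the state need not be symmetric. We use its two off-diagonal entries to store an orbit. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and consider the weights

$$L_1=L_2=I,\qquad G_1=I,\qquad R_1=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad G_2=R_2=e_2e_2^\top. \tag{12}$$

**Theorem 3.4.** *Let $f:\mathbb R^2\to\mathbb R^2$ and $h:\mathbb R^2\to\mathbb R$ be piecewise rational, and put*

$$\tau(\rho)=\inf\{k\ge0:h(f^k(\rho,\rho))=0\},\qquad\inf\emptyset=\infty.$$

*There is a system (2), with $n=2$ and suitable $m,d$, such that for every $|\rho|\le1$ and every $x_0\ne0$, the game with weights (12) has*

$$\mathcal H=\{N:1\le N\le\tau(\rho)\}.$$

*The system is rational if the constants in $f$ and $h$ are.*

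*Proof.* **Part 1: the operation.** For $c\in\mathbb R^2$, put

$$\alpha(c)=\begin{pmatrix}1&c_1\\c_2&1\end{pmatrix},\qquad Z(c)=\{(\xi,\alpha(c)\xi):\xi\in\mathbb R^2\}.$$

Restricting to $\xi=te_2$ or $\xi=te_1$ shows that $c_1$ and $c_2$ are readable. By Lemma 2.3, the following conditions on $(\xi,\eta)$ define an operation $\Gamma$:

$$(\xi_2,\eta_1-\xi_1)\in[f_1(c)],\qquad(\xi_1,\eta_2-\xi_2)\in[f_2(c)],\qquad(\xi_1,0),(\xi_2,0)\in[1-h(c)h(c)^\dagger].$$

It satisfies

$$\Gamma Z(c)=Z(f(c))\ \text{ if }h(c)\ne0,\qquad\Gamma Z(c)=\{0\}\ \text{ if }h(c)=0. \tag{13}$$

Write its defining equation as $T(\xi,\eta,v,\mu)=0$, where $(v^j,\mu^j)$, $j<r$, are the vectors taken from the input subspace.

**Part 2: the system.** Split a control vector as $u=(v,\mu,\xi,\eta,\theta)\in\mathbb R^m$, where $\theta$ has one entry for each row of $T$. Define the linear maps

$$Mu=(-\mu,0,\xi,0,T(\xi,\eta,v,\mu)),\qquad\iota x=(0,0,x,0,0),\qquad Ku=\eta-5\xi.$$

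Take $d+1=r+2m+2$ and all $C^j=0$. We specify the coefficients by listing the vectors $x^j=A^jx+B_1^ju_1+B_2^ju_2\in\mathbb R^2$:

- (a) the $r$ vectors forming the block $v$ of $u_1$;
- (b) $e_2$ times each of the $m$ entries of $u_2-2u_1$;
- (c) $e_1$ times each of the $m$ entries of $u_1+(M-4I)u_2-\iota x$;
- (d) $e_1$ times each of the two entries of $x+Ku_2$.

**Part 3: the recursion.** Every element of every $V_N$ has $\lambda_2=G_2x$. This follows by induction, since $\lambda_2^j\in\mathbb Re_2$ while the range of each $A^j$ lies in $\mathbb Re_1$. We therefore identify $V_N$ with a space of pairs $(x,\lambda_1)$.

Only group (b) contributes to the second equation of (6) for player 2. That equation reads $u_2+(u_2-2u_1)=0$, or $u_1=u_2=:u$.

Suppose $V_N=Z(c)$, and write $\alpha=\alpha(c)$. Both diagonal entries of $\alpha$ equal $1$. The second equation of (6) for player 1, with the contributions of (a), (b) and (c) in that order, is

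$$u+\big((\alpha v^j)_{j<r},0,0,0,0\big)+2u+\big((M-3I)u-\iota x\big)=0.$$

It is equivalent to

$$\mu^j=\alpha v^j\quad(j<r),\qquad\xi=x,\qquad T(\xi,\eta,v,\mu)=0.$$

Under these conditions, the last equation of (6) gives

$$\lambda_1=x-\iota^\top\big((M-3I)u-\iota x\big)+(x+Ku)=x+3x+(x+\eta-5x)=\eta .$$

Hence $V_{N+1}=\Gamma Z(c)$. Since $V_0=Z(\rho,\rho)$, equation (13) gives $V_N=Z(f^N(\rho,\rho))$ for $N\le\tau(\rho)$. It also gives $V_{\tau(\rho)+1}=\{0\}$ when $\tau(\rho)$ is finite.

Finally, suppose $\pi V_N=\{0\}$. Then all $x^j$ vanish. Group (b) and $u_1=u_2$ force $u=0$, and group (d) then forces $x=0$. Thus $\pi V_{N+1}=\{0\}$. The conclusion follows from Lemma 2.2. □

## 4. Applications

### 4.1. Example 1

We construct an explicit game with aperiodic solvability. Put

$$Z(a,b)=\{z\in\mathbb R^3:z_1+az_2+bz_3=0\}.$$

Let $z\in\Gamma Z$ if there are $\sigma,\theta\in\mathbb R$ such that

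$$(z_1-z_2+\sigma,\,z_2,\,z_3),\qquad(0,\,\sigma,\,0),\qquad(z_1+4z_3,\,\theta,\,z_2+z_3)$$

all lie in $Z$. Eliminating $\sigma$ and $\theta$ gives a three-fold operation defined by seven equations.

Take $Z=Z(a,b)$. If $a\ne0$, the second condition forces $\sigma=0$, and the third can always be met by choosing $\theta$. If $a=0$, the first two can always be met by choosing $\sigma$. Therefore

$$\Gamma Z(a,b)=Z(a-1,b)\quad(a\ne0),\qquad\Gamma Z(0,b)=Z(b,b+4).$$

The vector $\zeta=(0,1,0)$ lies in $Z(a,b)$ exactly when $a=0$. For a positive integer $b$, the orbit of $(0,b)$ next has first coordinate zero after $b+1$ steps, at $(0,b+4)$. With $i$ ranging over the nonnegative integers, it follows that

$$\zeta\in\Gamma^tZ(0,1)\iff t\in\{2i^2\},\qquad\zeta\in\Gamma^tZ(1,3)\iff t\in\{2i^2+2i+1\}.$$

Use (11) with $\ell=2$, starting from $Z(0,1)\times Z(1,3)^2\subset\mathbb R^9$. After $N$ steps the first factor is $\Gamma^tZ(0,1)$ if $N=2t$, and $\Gamma^tZ(1,3)$ if $N=2t-1$. It contains $\zeta$ exactly when $N=(2i)^2$ or $N=(2i+1)^2$.

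Now apply Lemma 2.4(i) to $\hat\Gamma$ and $(\zeta,0,0)$. The map $T$ has $13$ rows and $T'$ has $19$, which gives the following result.

**Proposition 1.** *There is a game with integer data, $d=1$, $D=E_2=0$, $n=66$ and $m=19$, which has an equilibrium point at horizon $N$ if and only if $N$ is a perfect square.*

**Remark 3.** Multiplying $E_1$ by any $\varepsilon\ne0$ leaves the proof of Lemma 2.4(i) valid. The conclusion therefore holds for arbitrarily small multiplicative noise.

### 4.2. Example 2

Fix a finite list of positive fractions. Starting from a positive integer $q$, repeatedly multiply by the first fraction that gives an integer, and stop if there is none. Conway [5] constructed a list for which it is undecidable from $q$ whether this process stops.

Let $\kappa$ be a common denominator of that list. The fraction selected depends only on the current integer modulo $\kappa$. Let $\mathcal E\subset\{1,\dots,\kappa\}$ be the set of stopping residues, and let $g_s$ be the fraction selected at any other residue $s$. Define

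$$\tilde f(s,t)=\begin{cases}(g_st,\,g_st),&s\in\{1,\dots,\kappa\}\setminus\mathcal E,\\(s-\kappa,\,t),&\text{otherwise},\end{cases}\qquad\tilde h(s,t)=\prod_{i\in\mathcal E}(s-i).$$

From $(q,q)$, the first coordinate decreases to the residue of $q$ in $\{1,\dots,\kappa\}$. Then either $\tilde h$ vanishes, or the next iterate is $(q',q')$, where $q'$ is Conway's next integer. So the orbit meets $\{\tilde h=0\}$ exactly when his process stops.

Let $\omega(s,t)=(s^\dagger,t^\dagger)$, which is an involution. Apply Theorem 3.4 to $f=\omega\circ\tilde f\circ\omega$ and $h=\tilde h\circ\omega$. Then $\tau(1/q)$ is finite exactly when the process stops from $q$. A computable bound on its finite values would decide this question by iterating $f$. We have proved the following.

**Proposition 2.** *There is one rational system (2), with $n=2$ and fixed $m,d$, with the following property. Fix any $x_0\ne0$ and use the weights (12) with $\rho=1/q$. No algorithm decides from the positive integer $q$ whether an equilibrium point exists at every horizon. The first unsolvable horizon, when there is one, is bounded by no computable function of $q$.*

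By Lemma 3.3, the state dimension two is optimal.

## 5. Comparisons and concluding remarks

Proposition 2 of [19] treats additive noise under an invertibility assumption. For constant coefficients and i.i.d. noise, Theorem 2.5 describes solvability when that assumption is dropped. Theorems 3.1 and 3.2 show that no periodic description, and no decision procedure for large horizons, survives the release of any one of $D,E_1,E_2$. The proof of Theorem 2.5 extends to singular steps the linearization of the deterministic Riccati recursion used in [7] and [16].

The results in [9], [18] and [20] concern a given horizon. For rational data that question remains decidable, by Lemma 2.2. Theorem 2.6 describes how the answer can vary with the horizon, including after singular steps.

Undecidability is known for reachability with nonconvex control sets [6] and for stability of constrained model predictive control [12]. Our games have no constraints, and the branching comes from changes of rank in linear equations. Moosbrugger [15] proves undecidability of an inequality along the orbit of a polynomial map, and records the corresponding equality problem as open. Singularity of a Riccati step is an equality condition, so that result does not yield ours. We obtain exact zero tests from Lemma 2.3.

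Two limits should be noted. First, the constructions use exact rank conditions, and their equilibria need not be unique. We make no claim about generic data or about the horizons at which the equilibrium is unique. Second, Theorem 3.1 uses a large state and Theorem 3.4 uses vector noise. We do not know whether undecidability holds with $n=2$ and $d=1$ together, or whether the factor $\ell$ in Theorem 3.1 can always be removed.
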